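\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\kw}[1]{\mathtt{#1}}
\newcommand{\SP}{\kw{sp}}
\newcommand{\SC}{\kw{sc}}
\newcommand{\TY}{\kw{type}}
\newcommand{\DM}{\kw{dom}}
\newcommand{\RG}{\kw{range}}
\newcommand{\op}[1]{\ \kw{#1}\ }
\newcommand{\tr}[1]{\langle #1\rangle}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\var}[1]{{?#1}}
\newcommand{\cl}{\mathit{closure}}
\newcommand{\V}{\mathcal V}
\newcommand{\Sol}{\mathcal S}
\newcommand{\Ans}{\mathcal A}

\title{Derivations as paths: a short proof of SPARQL query rewriting\\
modulo core RDF Schema on genuine graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

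\begin{document}
\maketitle

\begin{abstract}
Alkhateeb and Euzenat showed that a SPARQL query can be answered modulo RDF
Schema by evaluating a path query, in PSPARQL or CPSPARQL, on the unchanged
data. We give a short and self-contained proof under their assumptions: the
$\rho$df vocabulary, the reflexive relaxed semantics, blank nodes read as
constants, and genuine graphs, which leave the reserved words unconstrained.
If the schema premise of every inference is taken from the data, then
derivations are paths, and listing these paths produces the rewriting. One
observation then shows that no consequence has been lost. We also extend the
rewriting to variables in predicate position. As complements, we reprove that
cpSPARQL expressions are strictly more expressive than nested regular
expressions, and that they can be evaluated in time $O(|G|\times|R|)$ when
filters have unit cost and compare the two ends of a path only if it is a
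single step.
\end{abstract}

\noindent\textbf{Keywords:} RDF Schema -- SPARQL -- Query rewriting --
Regular expression -- PSPARQL -- nSPARQL -- CPSPARQL.

\section{Introduction}

RDF represents data as triples, and SPARQL retrieves them by pattern matching.
When some of the triples form an RDF Schema (RDFS), a graph entails more than
it contains. The missing answers can be recovered by saturating the graph, or
by rewriting the query so that it navigates the schema.

P\'erez, Arenas and Gutierrez gave such a rewriting into nested regular
expressions, the path language of nSPARQL \cite{nsparql}. Alkhateeb and
Euzenat gave rewritings into PSPARQL and CPSPARQL, two languages which extend
SPARQL \cite{ae13,ae14}. Their central result is that the rewritten query
returns exactly the answers modulo RDFS
\cite[Proposition~7 and Theorem~4]{ae13}.

Their proofs start from a rewriting and verify two inclusions for each kind of
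predicate. For CPSPARQL, five of the six cases are imported from
\cite{nsparql}. For PSPARQL, there is a separate analysis with homomorphisms,
whose completeness half takes for granted the shape of the paths witnessing an
entailed triple.

We proceed from the rules to the rewriting. Each RDFS rule modifies one triple
with the help of a schema triple. Call an inference a \emph{move} when this
schema triple belongs to the input graph. The proof then consists of two
observations:
\begin{itemize}
\item A move carries one term along one arc of the graph. Hence a sequence of
moves is a path, and the list of the possible paths is the rewriting.
\item According to this list, a schema triple obtained by moves stands for a
chain of arcs. Using it in an inference amounts to one move per arc, so moves
reach the whole closure.
\end{itemize}
This settles all predicates and both inclusions together. It needs no normal
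form for derivations, no homomorphism theorem and no imported completeness
theorem. The three rewritings turn out to be three notations for the same
list.

\textbf{Outline.}
Sections~\ref{sec:sparql}--\ref{sec:paths} define SPARQL, RDF Schema and the
path languages. Section~\ref{sec:main} states the rewriting theorem.
Section~\ref{sec:compare}, which is independent of it, revisits the comparison
between cpSPARQL and nSPARQL. Related work is discussed in
Section~\ref{sec:related}, and Section~\ref{sec:conclusion} concludes. Proofs
are in the appendix; the main one is \S\ref{app:main}.

\section{Querying RDF graphs}\label{sec:sparql}

\subsection{Syntax}

Let $\V$ be the set of \emph{names}, i.e., urirefs and literals. As in
\cite{ae13}, the blank nodes of the data are treated as urirefs. A
\emph{graph} is a finite subset of $\V^3$, and we also view a triple
$\tr{x,p,y}$ as a $p$-arc from $x$ to $y$. Any name may occupy any position,
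so inferences never have to be checked for well-formedness.

A \emph{triple pattern} is a triple of names and variables. \emph{Graph
patterns} are built from triple patterns with $\kw{AND}$, $\kw{UNION}$,
$\kw{OPT}$ and $\kw{FILTER}$. A basic graph pattern is the $\kw{AND}$ of its
triples.

\subsection{Semantics}

A \emph{map} assigns names to finitely many variables. Two maps are
\emph{compatible} if they agree wherever both are defined. For sets of maps,
$\Omega\bowtie\Omega'$ consists of the unions of compatible pairs, and
$\Omega\setminus\Omega'$ of the maps of $\Omega$ compatible with no map of
$\Omega'$.

\begin{definition}[Answers \cite{sparql,ae13}]\label{def:answers}
For a triple pattern $t$, $\Sol(t,G)$ is the set of maps $\sigma$ on the
variables of $t$ such that $\sigma(t)\in G$. Further,
\begin{align*}
\Sol(P\op{AND}P',G)&=\Sol(P,G)\bowtie\Sol(P',G),\\
\Sol(P\op{UNION}P',G)&=\Sol(P,G)\cup\Sol(P',G),\\
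\Sol(P\op{OPT}P',G)&=(\Sol(P,G)\bowtie\Sol(P',G))\cup
                     (\Sol(P,G)\setminus\Sol(P',G)),\\
\Sol(P\op{FILTER}K,G)&=\{\sigma\in\Sol(P,G)\mid\sigma(K)\text{ is true}\}.
\end{align*}
For a tuple $\vec B$ of selected variables of $P$, the set $\Ans(\vec B,G,P)$
is obtained by restricting the maps of $\Sol(P,G)$ to $\vec B$ and padding
them with $\kw{null}$.
\end{definition}

\section{Querying modulo RDF Schema}\label{sec:rdfs}

\subsection{Vocabulary and rules}

Following \cite[\S3.1]{ae13}, we work in the fragment $\rho$df \cite{rhodf}.
Its \emph{reserved} words are $\SP$ (subproperty), $\SC$ (subclass), $\TY$,
$\DM$ and $\RG$. All other names are \emph{ordinary}. We write $\cl(G)$ for
the least superset of $G$ closed under the rules of Table~\ref{tab:rules}.
These are the six rules of \cite[Table~2]{ae13}; we have only given the two
premises different roles.

\begin{table}[ht]
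\[
\begin{array}{clll}
 &\text{main premise}&\text{side premise}&\text{conclusion}\\\hline
1&\tr{x,u,y}  &\tr{u,\SP,v}&\tr{x,v,y}\\
2&\tr{x,u,y}  &\tr{u,\DM,v}&\tr{x,\TY,v}\\
3&\tr{x,u,y}  &\tr{u,\RG,v}&\tr{y,\TY,v}\\
4&\tr{x,\TY,u}&\tr{u,\SC,v}&\tr{x,\TY,v}\\
5&\tr{x,\SC,u}&\tr{u,\SC,v}&\tr{x,\SC,v}\\
6&\tr{x,\SP,u}&\tr{u,\SP,v}&\tr{x,\SP,v}
\end{array}
\]
\caption{The $\rho$df rules.}\label{tab:rules}
\end{table}

\begin{definition}[Genuine graph]
A graph is \emph{genuine} if no $\SP$-, $\DM$- or $\RG$-arc leaves a reserved
word, and no $\SP$-arc enters one.
\end{definition}

This follows from the standing assumption of \cite[\S3.1.2]{ae13}, under which
reserved words occur only as predicates.

\subsection{Semantics}

An \emph{interpretation} has a set $I_R$ of resources, subsets $I_P$ of
properties and $\mathit{Class}$ of classes, extensions
$I_{EXT}:I_P\to2^{I_R\times I_R}$ and $I_{CEXT}:\mathit{Class}\to2^{I_R}$, and
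a function $\iota:\V\to I_R$ which fixes literals and sends reserved words to
properties. Write $p^I$ for $I_{EXT}(\iota(p))$. A triple $\tr{x,p,y}$ is
\emph{true} if $\iota(p)\in I_P$ and $\tr{\iota(x),\iota(y)}\in p^I$.

\begin{definition}[Reflexive relaxed model \cite{rhodf}]
An interpretation is a \emph{model} of $G$ if the triples of $G$ are true and:
\begin{itemize}
\item[(i)] $\SP^I$ is transitive, and $\tr{u,v}\in\SP^I$ implies $u,v\in I_P$
and $I_{EXT}(u)\subseteq I_{EXT}(v)$;
\item[(ii)] $\SC^I$ is transitive, and $\tr{u,v}\in\SC^I$ implies
$u,v\in\mathit{Class}$ and $I_{CEXT}(u)\subseteq I_{CEXT}(v)$;
\item[(iii)] $\tr{x,u}\in\TY^I$ iff $u\in\mathit{Class}$ and
$x\in I_{CEXT}(u)$;
\item[(iv)] if $\tr{x,y}\in I_{EXT}(u)$, then $\tr{u,v}\in\DM^I$ implies
$\tr{x,v}\in\TY^I$, and $\tr{u,v}\in\RG^I$ implies $\tr{y,v}\in\TY^I$.
\end{itemize}
We write $G\models t$ if $t$ is true in all models of $G$. The \emph{answers
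modulo RDFS}, $\Sol^\#$ and $\Ans^\#$, are given by
Definition~\ref{def:answers} with $G\models\sigma(t)$ in place of
$\sigma(t)\in G$.
\end{definition}

The next fact is well known \cite{rhodf}. Its proof takes a few lines, which
we include.

\begin{lemma}[Entailment and closure]\label{lem:closure}
For every graph $G$ and $t\in\V^3$, $G\models t$ iff $t\in\cl(G)$.
\end{lemma}

\section{nSPARQL, cpSPARQL and PSPARQL}\label{sec:paths}

Paths are made of labelled \emph{steps}, each along an \emph{axis}. A triple
$\tr{x,p,y}\in G$ provides a $\kw{next}$ step from $x$ to $y$ labelled $p$, an
$\kw{edge}$ step from $x$ to $p$ labelled $y$, and a $\kw{node}$ step from $p$
to $y$ labelled $x$. The axes $\kw{next}^{-1}$, $\kw{edge}^{-1}$ and
$\kw{node}^{-1}$ reverse these steps. Every name $u$ has a $\kw{self}$ step
from $u$ to $u$ labelled $u$.

\begin{definition}[Path expressions \cite{nsparql,ae13}]
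An expression $R$ denotes a binary relation $\sem R_G$. It is built from atoms
by composition ($/$), union ($|$) and reflexive transitive closure ($^*$), with
$R^+=R/R^*$. An atom denotes the steps of its axis whose label $u$ passes a
test:
\[
\begin{array}{ll}
\mathit{axis}&\text{no test},\\
\mathit{axis}{::}a&u=a,\\
\mathit{axis}{::}[R]&\tr{u,u'}\in\sem R_G\text{ for some }u',\\
\mathit{axis}{::}[\var z:\tr{\var z,R,v}\op{FILTER}K]&
 \tr{u,u'}\in\sem R_G\text{ and }K(u,u')\text{ for some }u'.
\end{array}
\]
The last test is a \emph{constraint}. In it, $v$ is either a second variable
or a name, in which case $u'$ must be $v$. The optional filter $K$ has no
variables besides $\var z$ and $v$, and these are invisible outside the
constraint. \emph{Nested regular expressions} use the first three kinds of
atoms. \emph{cpSPARQL expressions} use the first two and the last.
\end{definition}

Inside expressions we abbreviate $\kw{next}{::}a$ to $a$. Regular expressions
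over such atoms, with $\kw{self}$ as the empty word, are PSPARQL expressions.

Expressions are used as predicates: a map $\sigma$ on the variables among $s$
and $o$ belongs to $\Sol(\tr{s,R,o},G)$ iff
$\tr{\sigma(s),\sigma(o)}\in\sem R_G$. The rest of
Definition~\ref{def:answers} is unchanged. For PSPARQL, \cite{ae13} asks
instead for a path in every simple RDF model of $G$. This is the same
condition: a path of $G$ has an image in every such model, and $G$, with each
name denoting itself, is one of them.

PSPARQL and cpSPARQL also admit the patterns $\tr{s,\var z,o}$, for which
cpSPARQL has a special open bracket atom. CPSPARQL contains cpSPARQL and
allows projection. Its other features will not be needed.

\section{SPARQL queries modulo RDFS with paths}\label{sec:main}

\begin{definition}[Rewriting into cpSPARQL and nSPARQL \cite{ae13,nsparql}]
Let
\begin{align*}
\tau(p)&=\kw{next}{::}[\var z:\tr{\var z,\SP^*,p}]&&(p\text{ ordinary}),\\
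\tau(\TY)&=\kw{edge}/\SP^*/\DM/\SC^*\ \mid\
           \kw{node}^{-1}/\SP^*/\RG/\SC^*\ \mid\ \TY/\SC^*,\\
\tau(r)&=r^+&&(r\in\{\SC,\SP\}),\\
\tau(r)&=r&&(r\in\{\DM,\RG\}).
\end{align*}
The rewriting $\phi$ is the same, except that it writes the first line as
$\kw{next}{::}[\SP^*/\kw{self}{::}p]$. On a triple pattern whose predicate is
a name, $\tau$ and $\phi$ act by rewriting this predicate.
\end{definition}

\begin{definition}[Rewriting into PSPARQL \cite{ae13}]\label{def:pi}
With auxiliary variables $\var z$ and $\var w$, let
\begin{align*}
\pi\tr{s,r,o}&=\tr{s,r^+,o}\qquad(r\in\{\SC,\SP\}),\\
\pi\tr{s,\TY,o}&=(\tr{s,\var z,\var w}\op{AND}\tr{\var z,\SP^*/\DM/\SC^*,o})\\
&\quad\op{UNION}(\tr{\var w,\var z,s}\op{AND}\tr{\var z,\SP^*/\RG/\SC^*,o})\\
&\quad\op{UNION}\tr{s,\TY/\SC^*,o},\\
\pi\tr{s,p,o}&=\tr{s,\var z,o}\op{AND}\tr{\var z,\SP^*,p}
 \qquad(p\text{ any other name}).
\end{align*}
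\end{definition}

The last line is not sufficient when the predicate is a variable. On
$\{\tr{a,\SC,b},\tr{b,\SC,c}\}$, it would miss the answer $\SC$ to
$\tr{a,\var p,c}$. We therefore add three branches.

\begin{definition}[Rewriting of arbitrary patterns]\label{def:var}
Both $\pi\tr{s,\var p,o}$ and $\tau\tr{s,\var p,o}$ are the $\kw{UNION}$ of
\[
\tr{s,\var z,o}\op{AND}\tr{\var z,\SP^*,\var p}
\quad\text{and of}\quad
\pi\tr{s,r,o}\op{AND}\tr{\var p,\kw{self},r}
\quad\text{for }r\in\{\SC,\SP,\TY\}.
\]
A graph pattern is rewritten triple by triple, with fresh auxiliary variables
for each occurrence of a triple pattern.
\end{definition}

\begin{theorem}[Answers modulo RDFS by paths]\label{thm:main}
Let $G$ be a genuine graph.
\begin{itemize}
\item[(a)] For all names $x,p,y$,
\[
G\models\tr{x,p,y}\iff\tr{x,p,y}\in\cl(G)\iff\tr{x,y}\in\sem{\tau(p)}_G.
\]
\item[(b)] For every SPARQL graph pattern $P$ and tuple $\vec B$ of its
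variables,
\[
\Ans^\#(\vec B,G,P)=\Ans(\vec B,G,\tau(P))=\Ans(\vec B,G,\pi(P)).
\]
If all predicates of $P$ are names, no projection is needed:
$\Sol^\#(P,G)=\Sol(\tau(P),G)=\Sol(\phi(P),G)$.
\end{itemize}
\end{theorem}

Part (a) is Theorem~4 of \cite{ae13}. Part (b) gives its Propositions~7
and~10, with variable predicates treated as above. The rewritings do not
depend on $G$ and have linear size. So, as in \cite{ae13}, the PSPACE bound
for checking PSPARQL answers \cite{psparql} applies to SPARQL modulo RDFS.

\begin{example}[A derivation and its path]
Let $G$ consist of $\tr{\kw{ann},\kw{advises},\kw{bob}}$ and the arcs
\[
\kw{advises}\xrightarrow{\SP}\kw{knows}\xrightarrow{\RG}\kw{Person}
\xrightarrow{\SC}\kw{Agent}.
\]
Using these arcs as side premises turns the first triple into
$\tr{\kw{ann},\kw{knows},\kw{bob}}$, then $\tr{\kw{bob},\TY,\kw{Person}}$,
then $\tr{\kw{bob},\TY,\kw{Agent}}$. This derivation is the path
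$\kw{node}^{-1}/\SP/\RG/\SC$ from $\kw{bob}$ to $\kw{Agent}$.
\end{example}

The restrictions to genuine graphs and to $\rho$df are made once in
\cite[\S3.1]{ae13} and are not repeated in its statements. Neither can be
dropped. The graph $\{\tr{a,p,b},\tr{p,\SP,\SC}\}$ entails $\tr{a,\SC,b}$ but
has no $\SC$-arc. In full RDFS, $\tr{a,p,b}$ entails that $p$ has type
\texttt{rdf:Property}, which none of the rewritings finds.

\section{On the expressiveness and complexity of cpSPARQL}\label{sec:compare}

The remaining theorems of \cite{ae13} compare two of the target languages. The
next proposition gathers its Theorems~5 and~6.

\begin{proposition}[Expressiveness]\label{prop:expr}
Every nested regular expression is equivalent, on all graphs, to a cpSPARQL
expression. The converse is false.
\end{proposition}

Call a constraint \emph{local} if its expression is a single atom, or if its
filter is the conjunction of a condition on $\var z$ and a condition on $v$,
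either of which may be absent.

\begin{proposition}[Evaluation with local constraints]\label{prop:eval}
Let $G$ be a nonempty graph given by adjacency lists, and $R$ a cpSPARQL
expression all of whose constraints are local. If filters have unit cost, then
$\tr{a,b}\in\sem R_G$ can be decided in time $O(|G|\times|R|)$.
\end{proposition}

This is narrower than the wording of \cite[Theorem~3]{ae13}, which has no
locality condition, although the filters examined in its proof are local. We
do not prove the unrestricted bound, which would detect triangles in linear
time. Indeed, encode each edge of a simple undirected graph by two opposite
$e$-arcs, and add an $f$-arc from a new node $a$ to every vertex. There is a
triangle iff $\tr{a,a}$ satisfies the fixed expression
\[
f\,/\,\kw{self}{::}[\var z:\tr{\var z,e/e/e,\var v}\op{FILTER}\var z=\var v]
\,/\,\kw{next}^{-1}{::}f.
\]
To our knowledge, even a near-linear algorithm for triangle detection is
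unknown (see \cite{triangle}). Theorem~\ref{thm:main} is unaffected, and the
expressions $\tau(p)$ have only local constraints.

\section{Related work}\label{sec:related}

The fragment $\rho$df, its rules and its reflexive relaxed semantics are due
to Mu\~noz, P\'erez and Gutierrez \cite{rhodf}. That entailed triples are
witnessed by paths is not new: it underlies their entailment algorithm, as
well as the navigational rewritings of \cite{ext,nsparql}, which are the
closest predecessors of Theorem~\ref{thm:main}. The rewriting $\phi$ is from
\cite{nsparql}. Apart from Definition~\ref{def:var}, $\tau$ and $\pi$ are from
\cite{ae13}, where both are called $\tau$. Bischof, Kr\"otzsch, Polleres and
Rudolph later obtained schema-independent rewritings for OWL~QL in SPARQL~1.1
\cite{agnostic}.

The ingredients of our proof are classical. Separating a schema premise from a
data premise is the basis of parallel RDFS materialisation
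\cite{weaver,saor}. Transitive closure is the textbook case of a recursion
which can be made linear \cite{ahv}. Lemma~\ref{lem:closure} is the Herbrand
model argument \cite{hayes,rhodf}. What we contribute is their arrangement:
all six rules are made linear at once, the rewriting is read off the result,
and this same description shows that the linear rules suffice.

We claim no new method for the two propositions of Section~\ref{sec:compare}.
The first follows the translation and the separating example of \cite{ae13}.
The second uses the labelling algorithm of \cite{nsparql}.

\section{Conclusion}\label{sec:conclusion}

On a genuine graph, every $\rho$df consequence is obtained by moving a single
triple along a path of the graph. The nSPARQL, PSPARQL and CPSPARQL rewritings
all describe these paths, so one argument proves them correct. Three more
branches let the last two handle variable predicates.

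\appendix
\section{Proofs}

\subsection{Entailment and closure}

\begin{proof}[Proof of Lemma~\ref{lem:closure}]
The triples true in a model of $G$ are closed under rules 1 and 6 by (i),
under rules 4 and 5 by (ii) and (iii), and under rules 2 and 3 by (iv). So
they include $\cl(G)$. Conversely, take $I_R=I_P=\mathit{Class}=\V$, let
$\iota$ be the identity, and put
\[
I_{EXT}(u)=\{\tr{x,y}\mid\tr{x,u,y}\in\cl(G)\},\qquad
I_{CEXT}(u)=\{x\mid\tr{x,\TY,u}\in\cl(G)\}.
\]
Then (iii) holds by definition, and (i), (ii) and (iv) are the six rules. This
is a model of $G$ whose true triples are exactly those of $\cl(G)$.
\end{proof}

\subsection{Correctness and completeness on triples}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
A \emph{move} leads from the main premise of a rule to its conclusion,
provided that the side premise is in $G$. Let $W$ be the set of triples
reached from a triple of $G$ by zero or more moves.

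\emph{$W$ is described by $\tau$.}
Since $G$ is genuine, moves 1--3 apply only to triples with an ordinary
predicate, and move 1 yields another such triple. Moves 4, 5 and 6 require and
preserve the predicates $\TY$, $\SC$ and $\SP$ respectively. The possible
sequences of moves are therefore as follows, where $q$ and $p$ are ordinary:
\[
\begin{array}{llll}
\text{first triple}&\text{moves}&\text{path of side premises}&
\text{last triple}\\\hline
\tr{x,q,y}&1^*&\SP^*\text{ from }q\text{ to }p&\tr{x,p,y}\\
\tr{x,q,w}&1^*\,2\,4^*&\SP^*/\DM/\SC^*\text{ from }q\text{ to }y&\tr{x,\TY,y}\\
\tr{w,q,x}&1^*\,3\,4^*&\SP^*/\RG/\SC^*\text{ from }q\text{ to }y&\tr{x,\TY,y}\\
\tr{x,\TY,u}&4^*&\SC^*\text{ from }u\text{ to }y&\tr{x,\TY,y}\\
\tr{x,r,u},\ r\in\{\SC,\SP\}&5^*\text{ or }6^*&r^*\text{ from }u\text{ to }y&
 \tr{x,r,y}\\
\tr{x,r,y},\ r\in\{\DM,\RG\}&\text{none}&&\tr{x,r,y}
\end{array}
\]
The condition that $q$ be ordinary is automatic, because either $q=p$ or an
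$\SP$-, $\DM$- or $\RG$-arc leaves $q$. The rows are thus, in order, the six
alternatives in the definition of $\tau$:
\begin{equation}\label{eq:W}
\tr{x,p,y}\in W\iff\tr{x,y}\in\sem{\tau(p)}_G
\qquad\text{for all names }x,p,y.
\end{equation}

\emph{$W$ is the closure.}
Clearly $G\subseteq W\subseteq\cl(G)$. Take a rule instance with both premises
in $W$ and side premise $\tr{u,r,v}$. If $r$ is $\DM$ or $\RG$, this premise
is in $G$ by \eqref{eq:W}, so the instance is a move. If $r$ is $\SP$ or
$\SC$, then \eqref{eq:W} gives a path of $r$-arcs from $u$ to $v$ in $G$. The
rule replaces $u$ by $v$ in one position of the main premise, and applying it
once for each arc of the path has the same effect. In both cases the
conclusion is in $W$. Hence $W=\cl(G)$, and (a) follows from \eqref{eq:W} and
Lemma~\ref{lem:closure}.
\end{proof}

\subsection{From triples to queries}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
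We show that erasing the auxiliary variables from the answers to the rewritten
pattern gives exactly $\Sol^\#(P,G)$. This suffices, since $\vec B$ contains
no auxiliary variable, and $\tau$ and $\phi$ introduce none when the
predicates are names.

Let $P$ be a triple pattern whose predicate is a name $p$. For $\tau$ the
claim is (a), and $\phi(p)$ denotes the same relation as $\tau(p)$. For $\TY$
and ordinary $p$, $\pi$ differs from $\tau$ only by writing the initial
$\kw{edge}$, $\kw{node}^{-1}$ or constrained $\kw{next}$ step as the triple
which provides it. For $\SC$ and $\SP$ the two coincide. For $\DM$ and $\RG$,
no $\SP$-arc enters $p$, so $\tr{\var z,\SP^*,p}$ just says $\var z=p$.

Let $P=\tr{s,\var p,o}$, and fix the value $p$ of $\var p$. If
$p\notin\{\SC,\SP,\TY\}$, only the first branch of Definition~\ref{def:var}
can match, and it is $\pi\tr{s,p,o}$. Otherwise the branch $r=p$ gives
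$\pi\tr{s,p,o}$. The first branch then adds nothing: it forces $\var z=p$, so
it matches only triples of $G$.

Finally, an auxiliary variable of one operand of $\kw{AND}$, $\kw{UNION}$ or
$\kw{OPT}$ does not occur in the other, and none occurs in a filter. Erasure
thus changes neither the compatibility of maps from the two operands nor the
value of a filter. It therefore commutes with $\bowtie$, $\cup$, $\setminus$
and filtering, and the claim follows by induction on $P$.
\end{proof}

\subsection{Expressiveness and complexity of cpSPARQL}

\begin{proof}[Proof of Proposition~\ref{prop:expr}]
Replace each test $[R]$, innermost first, by
$[\var z:\tr{\var z,R,\var v}]$, which accepts the same labels by definition.
For the converse, consider
$\kw{self}{::}[\var z:\tr{\var z,e,\var v}\op{FILTER}\var v>3]$. Given a
nested regular expression, choose integer literals $m\le3<n$ which do not
occur in it. Its semantics is invariant under exchanging $m$ and $n$, so it
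accepts $\tr{a,a}$ on both $\{\tr{a,e,m}\}$ and $\{\tr{a,e,n}\}$, or on
neither. The cpSPARQL expression accepts this pair on the second graph only.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:eval}]
Let $N$ consist of $a$, $b$ and the names of $G$. There are $O(|G|)$ steps
starting in $N$, and their ends and labels are in $N$. For each constraint,
innermost first, we tabulate the names of $N$ which pass it.

If its expression is a single atom, inspect all steps. Otherwise, let $k$ be
the size of the expression when each atom counts as one letter, and build an
$\epsilon$-automaton of size $O(k)$ for it. Using the earlier tables, form its
product with the steps in time $O(|G|k)$. Search backwards, simultaneously,
from all pairs $(u',\text{final state})$ such that $u'$ meets the conditions
on $v$. A name $u$ passes iff $(u,\text{initial state})$ is reached and $u$
meets the condition on $\var z$.

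One last search, for $R$ itself and from $b$, decides the problem. Each symbol
of $R$ contributes to one automaton at most, so the total time is
$O(|G|\times|R|)$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{triangle} A.~Abboud, R.~Safier, and N.~Wallheimer. Equivalent
dichotomies for triangle detection in subgraph, induced, and colored $H$-free
graphs. arXiv:2602.23196, 2026.
\bibitem{ahv} S.~Abiteboul, R.~Hull, and V.~Vianu. \emph{Foundations of
Databases}. Addison-Wesley, 1995.
\bibitem{psparql} F.~Alkhateeb, J.-F. Baget, and J.~Euzenat. Extending SPARQL
with regular expression patterns (for querying RDF). \emph{Journal of Web
Semantics}, 7(2), 2009.
\bibitem{ae13} F.~Alkhateeb and J.~Euzenat. Answering SPARQL queries modulo
RDF Schema with paths. Research Report 8394, INRIA, 2013. arXiv:1311.3879.
\bibitem{ae14} F.~Alkhateeb and J.~Euzenat. Constrained regular expressions
for answering RDF-path queries modulo RDFS. \emph{International Journal of Web
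Information Systems}, 10(1), 2014.
\bibitem{ext} M.~Arenas, C.~Gutierrez, and J.~P\'erez. An extension of SPARQL
for RDFS. In \emph{SWDB-ODBIS}, 2007.
\bibitem{agnostic} S.~Bischof, M.~Kr\"otzsch, A.~Polleres, and S.~Rudolph.
Schema-agnostic query rewriting in SPARQL 1.1. In \emph{ISWC}, 2014.
\bibitem{hayes} P.~Hayes. RDF semantics. W3C Recommendation, 2004.
\bibitem{saor} A.~Hogan, J.~Z. Pan, A.~Polleres, and S.~Decker. SAOR: template
rule optimisations for distributed reasoning over 1 billion linked data
triples. In \emph{ISWC}, 2010.
\bibitem{rhodf} S.~Mu\~noz, J.~P\'erez, and C.~Gutierrez. Simple and efficient
minimal RDFS. \emph{Journal of Web Semantics}, 7(3):220--234, 2009.
\bibitem{sparql} J.~P\'erez, M.~Arenas, and C.~Gutierrez. Semantics and
complexity of SPARQL. \emph{ACM Transactions on Database Systems}, 34(3), 2009.
\bibitem{nsparql} J.~P\'erez, M.~Arenas, and C.~Gutierrez. nSPARQL: a
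navigational language for RDF. \emph{Journal of Web Semantics}, 8(4):255--270,
2010.
\bibitem{weaver} J.~Weaver and J.~A. Hendler. Parallel materialization of the
finite RDFS closure for hundreds of millions of triples. In \emph{ISWC}, 2009.
\end{thebibliography}

\end{document}
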